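# A Three-Halves Law for Projected Linear Controllers in Feedback Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic controllers can make feedback optimization much faster than the plant it acts on. We determine how much of this advantage survives under hard input constraints. We consider stable linear plants and linear controllers of any order followed by a projection. The controller must handle all convex constraint sets, all smooth convex output costs in a given sector, and any number of plant copies coupled through the cost, as a Zames–Falb certificate guarantees. We prove that its lead, measured on the positive real axis, grows at most with the power $3/2$ of the frequency. For relative degree $r\ge2$, relative sector width $\delta$ and a small input penalty, the bandwidth is therefore $O(\delta^{-2/(2r-3)})$, even while the constraints are inactive. An explicit controller attains this order on the plant $(1+s)^{-r}$. On that plant the limit disappears if the costs are quadratic or the filter is moved behind the projection. For sufficiently many copies of it, a finite limit also holds for arbitrarily coupled controllers.

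## I. Introduction

Feedback optimization steers a plant to the solution of a steady-state optimization problem by evaluating cost gradients at measured outputs. Its classical guarantees require the optimizer to be slower than the plant [2], unless the cost is strongly regularized [3].

Jakob and Iannelli [1] replace gain tuning by robust controller synthesis with Zames–Falb multipliers [4]. For constrained problems they derive two dynamic projected primal-dual (Dyn-PPD) controllers. Controller I projects and then filters, which gives smooth inputs. Controller II filters and then projects, which gives feasible inputs at all times. This raises the question of how far higher orders, richer multipliers or better optimality models can improve the second design.

Earlier work suggests that the projection might cost nothing. For a stable plant, any stabilizing linear controller admits a globally stabilizing anti-windup extension with the same unsaturated response [5], [6]. Such schemes have been applied to feedback and online optimization [7], [8]. Without plant dynamics, first-order methods can be projected while retaining their certified rates [9]. The closest negative result is due to Galeani and Teel [10], who show that preserving the linear response can conflict with robustness to large plant uncertainty.

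This paper identifies an obstruction for an exactly known plant and arbitrarily small cost uncertainty, and determines its order. Our contributions are the following.

1. We bound the lead of every projected linear controller that remains valid for cost-coupled copies of a stable plant. This includes all controllers II certified by the method of [1]. Violating the bound produces a diverging trajectory, so a sharper stability test cannot help.
2. For relative degree $r\ge2$ and a small input penalty, we deduce a bandwidth bound and match it on $(1+s)^{-r}$. For the output costs of [1], a static gain is optimal on this plant up to a factor depending only on $r$. For sufficiently many copies, this remains true among controllers that couple the copies.
3. On the same plant, the bandwidth of controller I can grow without bound as the input penalty vanishes. The two architectures of [1] thus differ in performance by an unbounded factor.

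Our counterexamples fit a cost to a prescribed trajectory, an idea familiar from [11], [12]. Replication was used in [13] to turn the failure of a multiplier test into instability.

**Organization.** Section II formulates the problem. Section III gives the lower bounds, Section IV the matching designs, and Section V concludes. The longer proofs are in the Appendix.

**Notation.** The Euclidean and spectral norms are $|\cdot|$ and $\|\cdot\|$, and $\|\cdot\|_\infty$ is the $\mathcal H_\infty$-norm. The projection onto $\mathcal U$ is $\mathcal P_{\mathcal U}$. We write $H[u]$ for the output of a filter $H$ with input $u$.

## II. Problem Formulation and Motivation

### A. The Plant and the Constrained Steady-State Problem

Consider the plant
$$\dot x=Ax+Bu,\qquad y=Cx,\qquad G(s)=C(sI-A)^{-1}B,$$
with $u\in\mathbb R^{n_u}$ and $y\in\mathbb R^{n_y}$. The following assumption holds throughout.

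**Assumption 1.** $A$ is Hurwitz and $\Pi=G(0)$ has full column rank.

Given $m>0$ and a nonempty closed convex set $\mathcal U$, the goal is to solve
$$\min_{u\in\mathcal U}\ \tfrac m2|u|^2+\Phi(\Pi u).\tag{1}$$
For $\delta\in(0,1]$, the output cost belongs to
$$\mathcal C_\delta=\{\tfrac12|\cdot|^2-\varphi:\ \nabla\varphi\text{ is }\delta\text{-Lipschitz}\}.$$
These are the $(1-\delta)$-strongly convex and $(1+\delta)$-smooth functions. Up to scaling, $\mathcal C_1$ is the class of output costs in [1]. Constant disturbances only translate $\Phi$ and are omitted. Uncertainty in the input cost, as allowed in [1], only makes the design problem harder. We do not consider equality constraints.

### B. Controllers and Performance

We study controllers of arbitrary order of the form
$$\dot\xi=A_c\xi+B_c\,\mathrm{col}(u,y,\nabla\Phi(y)),\qquad v=C_c\xi+D_cy,\qquad u=\mathcal P_{\mathcal U}(v).\tag{2}$$
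Their matrices may depend on $G$, $m$ and $\delta$, but not on $\Phi$ or $\mathcal U$. This class contains controller II of [1], with or without a measurement of $y$.

A controller is **robust** if, for every $\Phi\in\mathcal C_\delta$ and every $\mathcal U$, the closed loop has a globally asymptotically stable equilibrium that solves (1). It is **scalable** if, for every $N$, $N$ copies of it are robust for $N$ copies of the plant. Here $\Phi$ and $\mathcal U$ range over the costs and sets on the product spaces.

**Remark 1.** The multipliers of [1] are scalar filters times identity matrices. A Kronecker product with $I_N$ therefore turns a certificate for one copy into a certificate for $N$ copies. Hence bounds for scalable controllers restrict that synthesis method even for a single-input plant.

Writing $\nabla\Phi(y)=y-f$ and $\zeta=\mathrm{col}(x,\xi)$ gives the generalized plant
$$\dot\zeta=A_0\zeta+B_0u+B_ff,\qquad v=C_0\zeta,\qquad u=\mathcal P_{\mathcal U}(v),\tag{3}$$
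which is closed by $f=\nabla\varphi(y)$. For a robust controller, the choices $\mathcal U=\{0\}$ and $\mathcal U=\mathbb R^{n_u}$ show that $A_0$ and $\mathcal A=A_0+B_0C_0$ are Hurwitz.

While the constraint is inactive, the transfer matrix from $f$ to $u$ is
$$F(s)=C_0(sI-\mathcal A)^{-1}B_f.$$
Optimality for linear $\varphi$ gives $F(0)=(mI+\Pi^\top\Pi)^{-1}\Pi^\top$. The transfer matrix from $f$ to the optimality residual $mu+\Pi^\top\nabla\Phi(y)$ is $-S$, where
$$S=\Pi^\top-(mI+\Pi^\top G)F.$$
Our performance measure is
$$\gamma=\|S(s)/s\|_\infty,$$
and we call $1/\gamma$ the **bandwidth**. By the maximum principle,
$$\|S(s)\|\le\gamma|s|\qquad\text{for }\operatorname{Re}s\ge0.\tag{4}$$

If the controller sees $y$ only through the gradient, $\gamma$ is the $\mathcal L_2$-gain from an output disturbance to the integrated residual. This is the performance channel of [1], evaluated for one quadratic cost and no constraint. Any gain guaranteed for the whole problem class is at least $\gamma$.

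## III. Limits on Lead Compensation

### A. The Three-Halves Law

To optimize faster than the plant, $F$ must approximately invert $G$ over a wide band. Our main result limits this inversion.

**Theorem 1.** *Every scalable controller (2) satisfies*
$$\|G(\mu)F(\sigma)\|\le\frac5\delta\Big(\frac\sigma\mu\Big)^{3/2}\qquad\text{for all real }0<\mu<\sigma.\tag{5}$$
*More precisely, suppose that a robust controller violates (5). Then there are $N$, a half-space $\mathcal H$ and $\Phi\in\mathcal C_\delta$ with $\nabla\Phi(0)=0$ for which the $N$-copy loop with $\mathcal U=\mathcal H^N$ has an exponentially diverging solution. This solution tends to the optimal equilibrium as $t\to-\infty$.*

*Proof.* See Appendix B. ∎

For a single-input plant, each copy in the counterexample has its own one-sided saturation, and only the cost couples the copies. The number $N$ may depend on the controller.

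The mechanism is rectification. Let $f$ rise by one unit over a time $1/\sigma$. The controller responds with an input pulse of area $F(\sigma)/\sigma$, most of which it would then cancel by a negative pulse. The constraint $u\ge0$ forbids the cancellation. The plant therefore keeps moving on its own timescale, with a velocity of order $F(\sigma)/\sigma$. The $\mathcal L_2$-norm of $\dot f$ is of order $\sigma^{1/2}$, so the gain from $\dot f$ to $\dot y$ is of order $F(\sigma)/\sigma^{3/2}$. Once this is large compared with $1/\delta$, a nonquadratic cost can use the moving copies to trigger the next ones.

**Corollary 2.** *Let $G(s)=O(|s|^{-r})$ as $|s|\to\infty$, with $r\ge2$. There is $c>0$, depending only on $G$ and $r$, such that for $m\le c\,\delta^{2r/(2r-3)}$ every scalable controller (2) satisfies*
$$\gamma\ge c\,\delta^{2/(2r-3)}.$$

*Proof.* Fix $\mu>0$ such that $G(\mu)$ has full column rank. By (5), $\|F(\sigma)\|\le c_1\sigma^{3/2}/\delta$ for $\sigma>\mu$. If $m\le\sigma^{-r}$, then
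$$\|(mI+\Pi^\top G(\sigma))F(\sigma)\|\le c_2\sigma^{3/2-r}/\delta.$$
For $\sigma=c_3\delta^{-2/(2r-3)}$ with $c_3$ large, the right-hand side is at most $\|\Pi\|/2$. Then (4) gives $\gamma\ge\|\Pi\|/(2\sigma)$. ∎

The corollary applies whenever $CB=0$. It needs no right-half-plane zeros, delays or model errors.

### B. Controllers with Coupled Channels

A designer facing a fixed number of copies could couple their controllers. This does not remove the limit.

**Proposition 3.** *For every $r\ge2$ and $\delta\in(0,1]$ there are $d_0$ and $c>0$ with the following property. If $G=(1+s)^{-r}I_d$ with $d\ge d_0$, and $m\le c$, then every robust controller (2) has $\gamma\ge c$. If the controller consists of $d$ identical copies, then $d\ge3$ suffices.*

*Proof.* See Appendix C. ∎

Here the plant is fixed before the controller, and scalability is not assumed. In exchange, the constants are much worse than those of Theorem 1.

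## IV. From Lower Bounds to Matching Designs

In this section $G=(1+s)^{-r}I_d$ with arbitrary $d$. With the step size $\alpha=1/m$, the two controllers of [1] become
$$\begin{aligned}\text{I:}&\quad v=\mathcal P_{\mathcal U}(-\nabla\Phi(y)/m),&u&=R[v],\\ \text{II:}&\quad v=R[-\nabla\Phi(y)/m],&u&=\mathcal P_{\mathcal U}(v).\end{aligned}$$
The filter $R$ is scalar, stable, strictly proper and minimally realized, with $R(0)=1$. It corresponds to the proper controller $K=-sR/(1-R)$ in [1]. The two controllers coincide when $\mathcal U=\mathbb R^d$, so they have the same $\gamma$. Robustness of controller I is defined as for (2).

**Proposition 4.** *Let $r\ge2$, $b\ge16r$ and $m\le b^{-r}$. Put $\varepsilon=mb/(8r)$ and*
$$R(s)=\frac{\varepsilon}{s+\varepsilon}\Big(\frac{1+s}{1+s/b}\Big)^r.$$
*Then $\gamma\le16r/b$, and the following hold for every $d$.*

*(i) Controller I is robust for $\mathcal C_1$.*

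*(ii) Controller II is robust for the quadratic costs in $\mathcal C_1$.*

*(iii) Controller II is robust for $\mathcal C_\delta$ if $\delta^2b^{2r-3}\le1$.*

The remaining cases are covered by the static gain $K\equiv-\varepsilon$.

**Proposition 5.** *Controller II with $R=\varepsilon/(s+\varepsilon)$ is robust for $\mathcal C_1$, for every $d$, in the following cases.*

*(i) $r\ge2$ and $\varepsilon=m/(4r)$. Then $\gamma\le16r/3$.*

*(ii) $r=1$ and $\varepsilon>2/m$. Then $\gamma\le1/\varepsilon$.*

*Proof of Propositions 4 and 5.* See Appendix D. ∎

Proposition 5(ii) shows that the bandwidth limit need not exist for relative degree one. For higher relative degree, the bounds match.

**Corollary 6.** *Let $G=(1+s)^{-r}$ with $r\ge2$, and let $\gamma^\star$ be the infimum of $\gamma$ over scalable controllers (2). There are $c_1,c_2>0$, depending only on $r$, such that*
$$c_1\delta^{2/(2r-3)}\le\gamma^\star\le c_2\delta^{2/(2r-3)}$$
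*whenever $\delta\in(0,1]$ and $m\le c_1\delta^{2r/(2r-3)}$. The upper bound is attained by controller II.*

*Proof.* The lower bound is Corollary 2. Put $b=\delta^{-2/(2r-3)}$. Apply Proposition 4(iii) if $b\ge16r$, and Proposition 5(i) otherwise. ∎

The exponent $3/2$ in (5) cannot be replaced by any $\theta<3/2$, even with a larger constant. The proof of Corollary 2 would then give $\gamma^\star\ge c\,\delta^{1/(r-\theta)}$ for small $m$, contradicting Corollary 6 as $\delta\to0$.

Table I collects the results, using $b=m^{-1/r}$ in its first two rows.

**Table I.** Performance for $(1+s)^{-r}$, $r\ge2$, and small $m$, with stability required for any number of copies.

| Controller | Costs | $u(t)\in\mathcal U$ enforced | $\gamma$ |
|---|---|---|---|
| I | $\mathcal C_1$ | no | $O(m^{1/r})$ |
| II | quadratics in $\mathcal C_1$ | yes | $O(m^{1/r})$ |
| best of the form (2) | $\mathcal C_\delta$ | yes | $\Theta(\delta^{2/(2r-3)})$ |
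| II, best static gain | $\mathcal C_1$ | yes | $\Theta(1)$ |

## V. Conclusion

Hard constraints and nonquadratic costs together limit a scalable projected linear controller to one and a half orders of lead. For relative degree at least two and a small input penalty, this ties the optimizer to the timescale of the plant. On $(1+s)^{-r}$, the architecture of [1] already attains the best possible order.

The results do not cover general nonlinear or switching controllers. We also leave open the sharp dependence on $\delta$ for coupled controllers.

## Appendix

### A. Fitting a Cost to a Trajectory

We use Wells's extension theorem [14] in the form of [15, Thm. 3.4]. Let $\varphi$ and $g$ be a scalar and a vector function on an arbitrary subset of a Euclidean space. Suppose that all pairs $y,y'$ in this subset satisfy
$$\varphi(y')\le\varphi(y)+\tfrac12(g(y)+g(y'))^\top(y'-y)+\tfrac\delta4|y'-y|^2-\tfrac1{4\delta}|g(y')-g(y)|^2.$$
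Then $\varphi$ extends to the whole space with a $\delta$-Lipschitz gradient that extends $g$.

**Lemma 7.** *Let $y,f$ be locally Lipschitz curves defined on $\mathbb R$. For $t<t'$, denote their increments by $\Delta y,\Delta f$ and put*
$$J=\int_t^{t'}\!\!\int_t^{s}\dot f(s)^\top\dot y(s')\,ds'\,ds.$$
*Suppose that, for all $t<t'$,*
$$|\Delta f|^2+2\delta|\Delta f||\Delta y|+4\delta|J|\le\delta^2|\Delta y|^2.\tag{6}$$
*Then $f(t)=\nabla\varphi(y(t))$ for all $t$, for some $\varphi$ with $\delta$-Lipschitz gradient.*

*Proof.* Set $g(y(t))=f(t)$ and $\varphi(y(t))=\int_0^tf^\top\dot y$. Integration by parts gives
$$\Delta\varphi-\tfrac12(f(t)+f(t'))^\top\Delta y=\tfrac12\Delta f^\top\Delta y-J.$$
By (6), $g$ and $\varphi$ are well defined and satisfy Wells's inequality for both orderings of each pair. ∎

### B. Proof of Theorem 1

Let a robust controller violate (5). Choose unit vectors $q,q'$ with
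$$q'^\top G(\mu)F(\sigma)q>5\delta^{-1}(\sigma/\mu)^{3/2},$$
and put
$$a=G(\mu)^\top q',\quad\mathcal H=\{u:a^\top u\ge0\},\quad\Gamma=G(\sigma)F(\sigma),\quad\lambda=\tfrac23\mu,\quad\beta=\frac{\sigma}{\sqrt{2(\sigma-\lambda)}}.$$

*Step 1: Consequences of robustness.* We have $\delta\|\Gamma\|\le1$. Otherwise some $p\ne0$ satisfies $|p|\le\delta|\Gamma p|$. A scaled reflection gives a symmetric matrix $X$ with $\|X\|\le\delta$ and $X\Gamma p=p$. The unconstrained loop with $\varphi(y)=\frac12y^\top Xy$ then has the diverging solution $y=e^{\sigma t}\Gamma p$.

From now on consider (3) with $\mathcal U=\mathcal H$ and external input $f$. Its vector field is globally Lipschitz and positively homogeneous in $(\zeta,f)$. It equals $\mathcal A\zeta+B_ff$ wherever $a^\top C_0\zeta\ge0$.

For $f=0$, asymptotic stability and homogeneity give a time $t_0$ with $|\zeta(t_0)|\le|\zeta(0)|/2$ for all solutions. Applying Gronwall's inequality on successive intervals of length $t_0$ yields
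$$\sup_{t\ge0}|\zeta(t)|=O\big(|\zeta(0)|+\sup_{t\ge0}|f(t)|\big).\tag{7}$$

Let $\zeta_\sigma=(\sigma I-\mathcal A)^{-1}B_fq$. Its plant output is $\Gamma q$, and $a^\top C_0\zeta_\sigma=a^\top F(\sigma)q>0$. Since $F(0)$ is onto, there is $q_1$ with $a^\top F(0)q_1>0$. Then $\zeta_1=-\mathcal A^{-1}B_fq_1$ is an equilibrium for $f\equiv q_1$, with $a^\top C_0\zeta_1>0$. It is globally attractive, by robustness for $\varphi(y)=q_1^\top y$.

*Step 2: One pulse.* For $\epsilon\in(0,1]$ define
$$f_*(t)=\begin{cases}e^{\sigma t}q,&t\le0,\\ q+\min\{\epsilon t,1\}(q_1-q),&t\ge0.\end{cases}$$
There is a solution $\zeta_*$ with this input that equals $e^{\sigma t}\zeta_\sigma$ for $t\le0$. It converges to $\zeta_1$. By (7), $\zeta_*$ and $\dot\zeta_*$ are bounded uniformly in $\epsilon$.

The two-sided Laplace transforms of $u_*$ and $y_*$ converge at $\mu$ and are related by $G(\mu)$. Since $a^\top u_*\ge0$ at all times,
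$$\begin{aligned}\int_0^\infty e^{-\mu t}q'^\top y_*\,dt&=\int_{\mathbb R}e^{-\mu t}a^\top u_*\,dt-\frac{q'^\top\Gamma q}{\sigma-\mu}\\&\ge\frac{a^\top F(\sigma)q-1/\delta}{\sigma-\mu}>\frac{4(\sigma/\mu)^{3/2}}{\delta(\sigma-\mu)}.\end{aligned}$$
Apply the Cauchy–Schwarz inequality, using $2(\mu-\lambda)=\lambda$ and $\sigma^{3/2}/(\sigma-\mu)\ge\sqrt2\beta$. For every $\epsilon$, this gives
$$\delta\lambda\Big(\int_0^\infty e^{-2\lambda t}|y_*|^2dt\Big)^{1/2}>4\sqrt2\,(2/3)^{3/2}\beta>3.07\beta.\tag{8}$$

*Step 3: Repeating the pulse.* For $\tau>1/\epsilon$ put
$$\kappa=e^{(\lambda-\sigma)\tau},\qquad f_0=\frac{q_1-\kappa e^{\lambda\tau}q}{e^{\lambda\tau}-1},\qquad f(t)=f_*(t)+\kappa e^{\sigma t}q+f_0\quad(0\le t\le\tau).$$
Then $f(\tau)=e^{\lambda\tau}f(0)$, and $\kappa,f_0\to0$ as $\tau\to\infty$. For a solution $\zeta$ with this input, let
$$D(t)=\zeta(t)-\zeta_*(t)-\kappa e^{\sigma t}\zeta_\sigma,\qquad\rho=|\zeta(0)-\zeta_\sigma|+\kappa+|f_0|.$$
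We claim that there are $\rho_0,c_0>0$, independent of $\tau$, such that
$$\rho\le\rho_0\quad\Longrightarrow\quad|D|+|\dot D|\le c_0\rho\ \text{ on }[0,\tau].\tag{9}$$

Fix $t_1\ge0$ such that $a^\top C_0\zeta_*\ge\frac12a^\top C_0\zeta_1$ on $[t_1,\infty)$. On $[0,t_1]$ the claim follows from Gronwall's inequality. From $t_1$ on, continue $\zeta$ by the linear equation. Then $\dot D=\mathcal AD+B_ff_0$, which preserves a bound of the form (9). For small $\rho_0$ this continuation satisfies $a^\top C_0\zeta>0$, because $a^\top C_0\zeta_\sigma>0$. It is therefore the true solution, which proves the claim.

By (9), $e^{-\lambda\tau}\zeta(\tau)\to\zeta_\sigma$ as $\tau\to\infty$, uniformly over $|\zeta(0)-\zeta_\sigma|\le\rho_0/2$. For large $\tau$, Brouwer's theorem gives a solution with $\zeta(\tau)=e^{\lambda\tau}\zeta(0)$, and $\rho\to0$ along these solutions. By homogeneity, the rule
$$(\zeta,f)(t+\tau)=e^{\lambda\tau}(\zeta,f)(t)$$
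extends each of them to a solution on $\mathbb R$.

*Step 4: Estimates over one period.* The functions
$$\bar y=e^{-\lambda t}y,\qquad\bar g=e^{-\lambda t}\dot f,\qquad\bar e=e^{-\lambda t}(\dot y-\Gamma\dot f)$$
are $\tau$-periodic and piecewise Lipschitz, and so is $\dot{\bar y}$. The terms containing $\kappa e^{\sigma t}$ cancel in $\dot y-\Gamma\dot f$. Thus, on $[0,\tau]$,
$$\bar g(t)=e^{-\lambda t}\dot f_*(t)+\sigma e^{-(\sigma-\lambda)(\tau-t)}q,\qquad|\dot f_*|=O(\epsilon),\qquad|\bar e(t)|=O(e^{-\lambda t}).$$
The constants do not depend on $\epsilon$ or $\tau$, provided $\tau$ is large enough given $\epsilon$.

Consider the correlation $\psi(\theta)=\int_0^\tau\bar g(t+\theta)^\top\bar e(t)\,dt$. It is $O(1)$ for all $\theta$. For $0\le\theta\le\tau/2$, splitting the integral at $t=\tau/4$ gives
$$|\psi(\theta)|=O\big(\epsilon+e^{-(\sigma-\lambda)\tau/4}+e^{-\lambda\tau/4}\big).$$
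Moreover, $y\to y_*$ pointwise on $[0,\infty)$ as $\tau\to\infty$. Choose first $\epsilon$ small and then $\tau$ large. Using (8) and Fatou's lemma, we obtain, with norms in $\mathcal L_2[0,\tau]$,
$$\delta\lambda\|\bar y\|>3.06\beta,\qquad\|\bar g\|<1.01\beta,\qquad|\psi(\theta)|\le\tfrac{\beta^2}{200}e^{\lambda\theta/2}\quad(\theta\ge0).\tag{10}$$

*Step 5: Staggered copies.* Let $h=\tau/N$. For $k=0,\dots,N-1$, let copy $k$ follow the solution $\sqrt h\,e^{\lambda kh}(\zeta,f)(t-kh)$. Denote the stacked signals by $\mathbf y,\mathbf f$, and put $\boldsymbol\Gamma=I_N\otimes\Gamma$. Then
$$\mathbf y(t)=\sqrt h\,e^{\lambda t}\big(\bar y(t-kh)\big)_k.$$
The same formula expresses $\dot{\mathbf f}$ through $\bar g$, and $\dot{\mathbf y}-\boldsymbol\Gamma\dot{\mathbf f}$ through $\bar e$.

After the exponential factors are removed, inner products of these vectors are Riemann sums over one period. As $N\to\infty$, the sums converge uniformly in the time arguments. Also $\int_0^\tau\bar y^\top\dot{\bar y}=0$, so $e^{-\lambda t}\frac d{dt}|\mathbf y|\to\lambda\|\bar y\|$ uniformly. Put $\beta_1=1.01\beta$. For large $N$, (10) gives
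$$\delta\tfrac d{dt}|\mathbf y|\ge3.01\beta_1e^{\lambda t},\qquad|\dot{\mathbf f}|\le\beta_1e^{\lambda t},$$
$$\big|\dot{\mathbf f}(s)^\top(\dot{\mathbf y}-\boldsymbol\Gamma\dot{\mathbf f})(s')\big|\le\tfrac{\beta^2}{100}e^{3\lambda s/2+\lambda s'/2}\qquad(s'\le s).$$

Fix $t<t'$ and let $\ell=(e^{\lambda t'}-e^{\lambda t})/\lambda$. Then $|\Delta\mathbf f|\le\beta_1\ell$ and $z:=\delta|\Delta\mathbf y|/(\beta_1\ell)\ge3.01$. Furthermore,
$$\int_t^{t'}\!\!\int_t^se^{3\lambda s/2+\lambda s'/2}ds'ds\le\frac2\lambda\int_t^{t'}e^{\lambda s}(e^{\lambda s}-e^{\lambda t})\,ds=\ell^2.$$
Hence $|J|\le(\|\Gamma\|/2+1/100)\beta_1^2\ell^2$. Since $\delta\|\Gamma\|\le1$, condition (6) follows from $1+2z+2.04\le z^2$, which holds for $z\ge3.01$.

Lemma 7 gives $\varphi$ with $\nabla\varphi(\mathbf y(t))=\mathbf f(t)$. Letting $t\to-\infty$ shows that $\nabla\varphi(0)=0$. For $\Phi=\frac12|\cdot|^2-\varphi$ and $\mathcal U=\mathcal H^N$, the stacked trajectory solves the closed-loop equations. It emanates from the optimal equilibrium at the origin and grows at rate $\lambda$. ∎

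### C. Proof of Proposition 3

Let $Z(s)=I-C_0(sI-A_0)^{-1}B_0$. For exponential signals, the linear part of (3) gives
$$v-u=-Z(u-Ff).\tag{11}$$
Both $Z(0)$ and $F(0)$ are invertible.

*Step 1: A phase restriction.* For a real unit vector $e$, the function $z_e=e^\top Ze$ omits $(-\infty,0]$ on $\operatorname{Re}s>0$. Otherwise $z_e(s)=1-1/\theta$ for some $\theta\in(0,1]$, and $s$ is an eigenvalue of $A_0+\theta B_0ee^\top C_0$.

For $\theta=1$, this is the closed-loop matrix for $\mathcal U=\mathbb Re$. For $\theta<1$, take a unit vector $e'\perp e$ and put $\rho=\theta/(1-\theta)$. Let $\mathcal U$ be the disk in $\operatorname{span}(e,e')$ with radius $\rho$ and center $-\rho e'$. A constant $f$ with $Z(0)F(0)f=e'$ gives an equilibrium with $u=0$ and $v=e'$. The projection is smooth there, with derivative $\theta ee^\top$. In both cases an equilibrium is unstable, contradicting robustness.

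As in gain-margin theory [16], we take a square root. The analytic function $M_e=(z_e(1)/z_e)^{1/2}$ has positive real part, is real on $(0,\infty)$, and satisfies $M_e(1)=1$.

*Step 2: Three directions.* Fix an integer $n\ge2$ and put $s_k=1+jk$. If $d\ge8n+7$, there are orthonormal vectors $e_0,e_1,e_2$ with
$$e_i^\top Z(s_k)e_l=0\qquad(i\ne l,\ 0\le k\le n).$$
Indeed, each chosen vector imposes at most $4n+3$ real linear conditions on the later ones. For identical copies, $Z$ is a scalar multiple of $I$, and $d\ge3$ suffices. Write $z_i,M_i$ for the corresponding functions, labelled so that $z_0(1)$ is smallest.

*Step 3: One frequency.* All constants in this step are absolute. Let $H$ be positive and harmonic on the right half-plane. Poisson's inequality on $\operatorname{Re}s>1$, combined with Harnack's inequality near each $s_k$, gives
$$\sum_{k\ge1}\frac{l\,H(s_k)}{l^2+k^2}=O(H(1+l))\qquad(l\ge1).$$
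Harnack's inequality also gives $M_i(1+l)\le1+l$.

First take $H=\operatorname{Re}M_i$ and $l=1$. Then take $H=\operatorname{Re}M_i^{1/2}\ge|M_i|^{1/2}/\sqrt2$ and sum over dyadic blocks $l\le k<2l$. The results are
$$\sum_{k=1}^n\frac1k\cdot\frac{\operatorname{Re}M_i(s_k)}k=O(1),\qquad\sum_{k=1}^n\frac1k\Big(\frac{|M_i(s_k)|}k\Big)^{1/2}=O(\log n).$$
Multiply the first bound by $\log n$, add the second, and sum over $i=1,2$. Since $\sum_{k\le n}1/k\ge\log n$, some $k\in\{1,\dots,n\}$ satisfies
$$\operatorname{Re}M_i(s_k)=O(k/\log n),\qquad|M_i(s_k)|=O(k)\qquad(i=1,2).\tag{12}$$

*Step 4: A diverging helix.* Suppose that $\gamma\le1/(2|s_n|)$ and $m\le|1+s_n|^{-r}$. By (4), $\|S(s_k)\|\le1/2$. Thus $F(s_k)$ is invertible and
$$\|F(s_k)^{-1}\|\le4|1+s_k|^{-r}\le4/k^2.$$
For $i=1,2$ put
$$a_i=\Big(\frac{z_0(1)}{|z_i(s_k)|}\Big)^{1/2},\qquad b_i=a_i\Big(1+\frac{|z_i(s_k)|}{z_i(s_k)}\Big).$$
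Then $a_i\le|M_i(s_k)|$ and $|b_i|=2a_i\cos\arg M_i(s_k)\le2\operatorname{Re}M_i(s_k)$. Drive the linear part of (3) by
$$\begin{aligned}u(t)&=e^t\big(e_0+a_1\cos(kt)\,e_1+a_2\sin(kt)\,e_2\big),\\ f(t)&=\operatorname{Re}\big(e^{s_kt}F(s_k)^{-1}(b_1e_1-jb_2e_2)\big),\end{aligned}$$
and take the solution that vanishes at $-\infty$. By (11), the components of $v-u$ along $e_0,e_1,e_2$ are
$$z_0(1)e^t\big(-1,\ \cos(kt)/a_1,\ \sin(kt)/a_2\big).$$
Hence $v-u$ is an outward normal at $u$ to the convex cone
$$\mathcal U=\Big\{x_0e_0+x_1e_1+x_2e_2:\ x_0\ge\sqrt{x_1^2/a_1^2+x_2^2/a_2^2}\Big\},$$
so that $u=\mathcal P_{\mathcal U}(v)$.

By (12), $|\dot f|=O(e^t/\log n)$ and $|\dot y|=O(e^t)$, while $e_0^\top\dot y=2^{-r}e^t$. With $\ell=e^{t'}-e^t$, it follows that
$$|\Delta y|\ge2^{-r}\ell,\qquad|\Delta f|=O(\ell/\log n),\qquad|J|=O(\ell^2/\log n).$$
Thus (6) holds once $n$ is large in terms of $r$ and $\delta$ only. Lemma 7 then gives a cost in $\mathcal C_\delta$ with a diverging solution, contradicting robustness. We may take $d_0=8n+7$ and $c=\min\{1/(2|s_n|),\,|1+s_n|^{-r}\}$. ∎

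### D. Proofs of Propositions 4 and 5

The solution of (1) satisfies $u^\star=\mathcal P_{\mathcal U}(-\nabla\Phi(u^\star)/m)$, so it defines an equilibrium of both controllers. We center all signals at this equilibrium and write $p$ for the centered gradient. The Bregman divergence $V$ of $\Phi$ at the optimum satisfies $\dot V=p^\top\dot y$. Convexity and $2$-smoothness give
$$V\ge|p|^2/4,\qquad p^\top y\ge|p|^2/2,\qquad|\dot p|\le2|\dot y|.$$

Signal norms and inner products are taken on $[0,T]$, and $H[\cdot]$ now has zero initial state. Let $\pi$ be the output of the projection. All filters are stable, so the state satisfies
$$|\zeta(T)|+\|\zeta\|=O(|\zeta(0)|+\|\pi\|)$$
uniformly in $T$. We write $E$ for any term of size $O(|\zeta(0)|(|\zeta(0)|+\|\pi\|))$. Signal identities below hold up to exponentially decaying free responses, whose contributions are absorbed in $E$.

It suffices to prove $\|\pi\|^2\le E$. This bounds the $\mathcal L_2$- and supremum norms of $\zeta$ by a multiple of $|\zeta(0)|$, and Barbalat's lemma gives convergence.

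*Performance in Proposition 4.* Put $\Omega=b/(8r)\ge2$, $Q=(1+s/b)^{-r}$ and $L=GR/m=\Omega Q/(s+\varepsilon)$. On $\operatorname{Re}s\ge0$,
$$|Q|\le1,\qquad\Omega|Q-1|\le|s|/8,\qquad\varepsilon|(1+s)^rQ-1|\le\varepsilon rb^{r-1}|s|\le|s|/8.$$
In the expression
$$S=\frac{1-R}{1+L}=\frac{s+\varepsilon-\varepsilon(1+s)^rQ}{s+\varepsilon+\Omega Q},$$
the numerator has modulus at most $9|s|/8$, and the denominator at least $7\Omega/8$. Hence $\gamma\le2/\Omega=16r/b$.

*Proposition 4(i).* Here $\pi=v$, and firm nonexpansiveness of the projection gives $m|v|^2\le-p^\top v$. From $\dot y+\varepsilon y=\varepsilon Q[v]$ we get
$$\langle p,Q[v]\rangle\ge\frac{|p(T)|^2}{4\varepsilon}-E,\qquad\|\dot p\|\le2\varepsilon\|v\|+O(|\zeta(0)|).$$
Let $w=\frac{Q-1}s[v]$. Then $\|w\|\le\frac rb\|v\|$ and $\|\dot w\|\le2\|v\|$, so $|w(T)|^2\le\frac{4r}b\|v\|^2$. Using $v=Q[v]-\dot w$ and integrating by parts,
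$$\begin{aligned}m\|v\|^2&\le-\frac{|p(T)|^2}{4\varepsilon}+p(T)^\top w(T)-\langle\dot p,w\rangle+E\\&\le\frac{6\varepsilon r}b\|v\|^2+E=\frac{3m}4\|v\|^2+E.\end{aligned}$$

*Proposition 4(ii).* In all remaining cases $\pi=u$ and $|u|^2\le u^\top v$. For a Hessian $0\preceq X\preceq2I$ we have $v=-L[Xu]$. Since $\operatorname{Re}L(j\omega)\ge-1/8$, Parseval's identity for the truncated input gives $\|u\|^2\le\frac14\|u\|^2+E$.

*Proposition 4(iii).* Put $n=v-u$ and $M=(s+\varepsilon)/(s+1)$. We use the Zames–Falb inequality
$$\langle u,M[n]\rangle\ge0.\tag{13}$$
To verify it, note that $u\in\partial\chi(n)$, where $\chi$ is the support function of $\mathcal U$, centered and with its supporting affine function at the equilibrium subtracted. Thus $\chi\ge0$ and $\chi(0)=0$. For $\bar n=\frac1{1+s}[n]$, convexity and Jensen's inequality give
$$\langle u,n-\bar n\rangle\ge\int_0^T\big(\chi(n)-\chi(\bar n)\big)dt\ge0.$$
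Now (13) follows from $u^\top n\ge0$, $\varepsilon\le1$ and $M[n]=\varepsilon n+(1-\varepsilon)(n-\bar n)$.

The signal $f=y-p$ satisfies $|f|\le\delta|y|$ and $|\dot f|\le\delta|\dot y|$. The loop equations give
$$M[n]=-W[u]+\Omega(1+s)^{r-2}Q\,[f+\dot f],\qquad W=\frac{s+\varepsilon+\Omega Q}{1+s},$$
where
$$\operatorname{Re}W(j\omega)\ge\frac78+\frac{\Omega}{2(1+\omega^2)},\qquad\|(1+s)^{r-2}Q\|_\infty\le b^{r-2}.$$
Let $\nu=\|\frac1{1+s}[u]\|$. Since $r\ge2$, we have $(\|y\|^2+\|\dot y\|^2)^{1/2}\le\nu+O(|\zeta(0)|)$. Inequality (13) and Parseval's identity yield
$$\begin{aligned}\tfrac78\|u\|^2+\tfrac\Omega2\nu^2&\le\sqrt2\,\delta\Omega b^{r-2}\nu\|u\|+E\\&\le\tfrac\Omega2\nu^2+\delta^2\Omega b^{2r-4}\|u\|^2+E.\end{aligned}$$
The last coefficient is at most $1/(8r)$, so $\|u\|^2\le E$.

*Proposition 5(i).* With $a=1/(4r)$ we have $\dot v=-\varepsilon v-ap$. The projection is the gradient of a smooth convex function, so $\langle u,\dot v\rangle\ge-E$. Therefore
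$$\varepsilon\|u\|^2+a\langle u,p\rangle\le E.$$
Moreover, $u-y=\frac{1-G}s[\dot u]$, where $\|\frac{1-G}s\|_\infty\le r$ and $\|\dot u\|\le\|\dot v\|\le a\|p\|+O(|\zeta(0)|)$. It follows that $\langle u,p\rangle\ge(\frac12-\frac14)\|p\|^2-E$, and hence $\|u\|^2\le E$. Finally, $S/s=(s+\varepsilon+aG)^{-1}$ has modulus at most $4/(3a)=16r/3$.

*Proposition 5(ii).* Here $\langle u,p\rangle=\langle\dot y+y,p\rangle\ge-E$ and $mv=-p+\frac1{s+\varepsilon}[\dot p]$. Since $\|\dot p\|\le2\|u\|+O(|\zeta(0)|)$,
$$m\|u\|^2\le\frac2\varepsilon\|u\|^2+E,$$
which suffices for $\varepsilon>2/m$. The function $s/S=s+\varepsilon+\varepsilon/(m(1+s))$ has real part at least $\varepsilon$ on the imaginary axis. Hence $\gamma\le1/\varepsilon$. ∎

## References

[1] F. Jakob and A. Iannelli, "A generalized plant perspective on linear-convex feedback optimization," arXiv preprint, June 2026.

[2] A. Hauswirth, S. Bolognani, G. Hug, and F. Dörfler, "Timescale separation in autonomous optimization," arXiv:1905.06291.

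[3] M. Bianchi and F. Dörfler, "A stability condition for online feedback optimization without timescale separation," arXiv:2412.10964.

[4] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, 1968.

[5] A. R. Teel and N. Kapoor, "The $\mathcal L_2$ anti-windup problem: Its definition and solution," in *Proc. European Control Conf.*, 1997.

[6] G. Grimm, J. Hatfield, I. Postlethwaite, A. R. Teel, M. C. Turner, and L. Zaccarian, "Antiwindup for stable linear systems with input saturation: An LMI-based synthesis," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[7] A. Hauswirth, F. Dörfler, and A. Teel, "Anti-windup approximations of oblique projected dynamics for feedback-based optimization," arXiv:2003.00478.

[8] U. Casti and S. Zampieri, "Anti-windup design for internal model online constrained optimization," arXiv:2505.07384.

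[9] M. Li et al., "First-order projected algorithms with the same linear convergence rate bounds as their unconstrained counterparts," arXiv:2503.13965.

[10] S. Galeani and A. R. Teel, "On a performance-robustness trade-off intrinsic to the natural anti-windup problem," *Automatica*, vol. 42, pp. 1849–1861, 2006.

[11] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, vol. 161, 2017.

[12] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv preprint, 2023.

[13] A. Kharitenko and C. W. Scherer, "On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities," arXiv preprint, 2022.

[14] J. C. Wells, "Differentiable functions on Banach spaces with Lipschitz derivatives," *J. Differential Geom.*, vol. 8, 1973.

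[15] D. Azagra, E. Le Gruyer, and C. Mudarra, "Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\mathrm{conv}}$ extensions of 1-jets in Hilbert and superreflexive spaces," arXiv:1706.02235.

[16] P. P. Khargonekar and A. Tannenbaum, "Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty," *IEEE Trans. Autom. Control*, vol. 30, 1985.
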